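# On the Distribution of Optimized Best Basis Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract**

A best basis search maximizes an additive criterion over a tree of wavelet packet bases. For $K$ samples of Gaussian white noise, Krim and Pesquet showed that the change in the criterion between the root and one prescribed basis is asymptotically normal. We study the change $G$ produced by the search itself, for summable filters and any depth $J$ up to $\log_2K$. Let the criterion be fixed, even and non-quadratic, with a Gaussian moment of order greater than two. For large $K$, we show that $G$ has mean of order $\sqrt{K2^J}$ and variance of order $K$, and that it is asymptotically normal if and only if $J\to\infty$. If the criterion and its weak derivative have moments of order greater than eight, the total variation distance to the normal law is $O(2^{-J/2})$. This order is exact once $K2^{-J}$ exceeds a constant. Under the same assumptions, the distance for a prescribed basis is $O(K^{-1/2})$, uniformly over the tree.

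## 1 Introduction

The algorithm of Coifman and Wickerhauser [CW1] selects the wavelet packet basis in which an additive measure of concentration is largest. Part of the improvement that it finds in noisy data is due to the noise alone. Risk bounds and risk estimates for the resulting signal estimators were developed in [DJ1, Do1, KT+]. To decide whether an observed improvement is significant, one needs its distribution.

Krim and Pesquet [KP1, Props. 4.2 and 4.4] proved that, in Gaussian white noise, the difference between the criterion at a node and its sum over a partition of that node is asymptotically normal. Their filters have finite length, the number of coefficients in every node tends to infinity, and no rate is given. Above all, the partition is chosen before the data are seen, whereas the algorithm optimizes over a number of partitions that is doubly exponential in the depth.

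Later normal approximation theorems do not directly cover this optimum. The total variation bounds of [NPY, NNP] need only one weak derivative, but they concern stationary sequences and reach the order $K^{-1/2}$ when the correlations are absolutely summable. In a full Haar tree, every sample has correlation $\pm K^{-1/2}$ with every terminal coefficient. The second order Poincaré inequality [Ch1] gives the order $K^{-1/2}$ for two prescribed bases when the criterion has a bounded second derivative. None of the three criteria of [KP1] has this property, and a maximum over bases is in general not twice differentiable. The hierarchical recursions of [Go1] combine independent inputs, while a parent cost here depends on the same data as its children.

In this paper we treat the gain $G$ achieved by a search of depth $J$ on $K=2^Jn$ noise samples. The filter is summable, and the criterion is fixed, even and non-quadratic. Under a moment condition of order $q>2$, Proposition 4.3 gives the mean and variance of $G$ and shows that asymptotic normality is equivalent to $J\to\infty$. Our main result is Proposition 4.4. When the criterion and its weak derivative have moments of order $q>8$, the Kolmogorov and total variation distances from $G$ to the normal law satisfy
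$$c\,2^{-J/2}\le d_{\rm Kol}(G)\le d_{\rm TV}(G)\le C\,2^{-J/2}.$$
The upper bound holds for all large $K$, including the full tree $n=1$. The lower bound holds for all $J$ when $n$ exceeds a constant. The accuracy is thus governed by the number of terminal subbands, however many samples they contain. We know of no earlier limit theorem for this gain in trees of growing depth.

Section 2 fixes the notation. Section 3 gives a dimension-free inequality for sums over two unrelated orthogonal decompositions, and deduces a uniform and quantitative form of the theorem of [KP1]. Section 4 treats the optimized criterion, and Section 5 concludes. The technical estimates are proved in three appendices.

## 2 Preliminaries and Formulation

### 2.1 Wavelet Packet Trees

Let $(h_k)_{k\in\mathbb Z}$ be a real filter, possibly of infinite length, with
$$\sum_k|h_k|<\infty,\qquad \sum_kh_k=\sqrt2,\qquad \sum_lh_lh_{l-2k}=\mathbf 1_{\{k=0\}},\tag{1}$$
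and put $g_k=(-1)^kh_{1-k}$. Let $K=2^Jn$ with integers $J,n\ge1$. A node is a binary word $v$ of length $|v|\le J$, and its *height* is $J-|v|$. From $X_\varnothing=X\in\mathbb R^K$ we define vectors $X_v\in\mathbb R^{K2^{-|v|}}$, extended periodically, by
$$X_{v0}^k=\sum_lh_{l-2k}X_v^l,\qquad X_{v1}^k=\sum_lg_{l-2k}X_v^l.\tag{2}$$
The map $X_v\mapsto(X_{v0},X_{v1})$ is orthogonal. A *partition* $\mathcal P$ is a set of nodes meeting every path from the root to a leaf exactly once. The vectors $(X_v)_{v\in\mathcal P}$ are then the coordinates of $X$ in an orthonormal basis.

Let $\Pi_v$ be the orthogonal projection onto the span of the basis vectors of node $v$, and let $\delta_v=\max_{k,l}|\Pi_v(k,l)|$. The following lemma is proved in Appendix B.

**Lemma 2.1** *There are $\theta,\lambda\in(0,1)$ and $C$, depending only on the filter, such that*
$$\delta_v\le\theta\quad(v\ne\varnothing),\qquad 2^{-j}\sum_{|v|=j}\delta_v\le C\lambda^j\quad(0\le j\le J).\tag{3}$$

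### 2.2 Model and Criteria

We observe $\sigma X$, where $X$ is standard Gaussian in $\mathbb R^K$. The criterion $\mathcal I$ does not depend on $K$, and $\mathcal I(\sigma\,\cdot)$ is square integrable for the standard Gaussian measure. Adding $a+bx^2$ to it changes no comparison between orthonormal bases. We therefore remove from $\mathcal I(\sigma x)$ its Hermite components of degrees 0 and 2, and write the remainder as
$$f=\sum_{r\ne0,2}\frac{c_r}{\sqrt{r!}}\,\mathrm{He}_r,\qquad \rho(t)=\sum_{r\ne 0,2}c_r^2t^r,\qquad \tau^2=\rho(1).\tag{4}$$
Here $\mathrm{He}_r$ is the monic Hermite polynomial. The number $\rho(t)$ is the covariance of the values of $f$ at two standard, jointly Gaussian variables of correlation $t$. If $\mathcal I$ is even, then $0\le\rho(t)\le\tau^2t^4$.

The statistics of interest are built from $S_v=\sum_kf(X_v^k)$, where $k$ runs over one period. With $S=S_\varnothing$, they are
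$$S_{\mathcal P}=\sum_{v\in\mathcal P}S_v,\qquad \Delta_{\mathcal P}=S-S_{\mathcal P},\qquad G=\max_{\mathcal P}S_{\mathcal P}-S.\tag{5}$$
Starting from another node amounts to changing $K$ and $J$.

Let $\mathbb D^{1,q}$ be the space of functions that belong, together with their weak gradient, to $L^q$ of the Gaussian measure. We shall use two assumptions.

- **(A)** $\mathcal I$ is even, $\tau>0$, and $f\in L^q$ for some $q>2$.
- **(B)** $\mathcal I$ is even, $\tau>0$, and $f\in\mathbb D^{1,q}$ for some $q>8$.

Assumption (B) holds for the three criteria of [KP1]: the entropy $a^2\log a^2$, the power $a^{2p}$ with $p\ge2$, and the denoising criterion $-\min(a^2/\sigma^2,\chi^2)$ with fixed $\chi>0$. It also holds for $-|a|$. Assumption (A) further admits $-\mathbf 1_{\{|a|>\chi\}}$ and $-\log a^2$. Unless otherwise indicated, $c$ and $C$ are positive constants depending only on the filter, $f$ and $q$.

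### 2.3 Gaussian Calculus

We write $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm, $\|\cdot\|_p$ for its $L^p$ norm, and $\mathrm{sd}$ for the standard deviation. The distances $d_{\rm TV}(F)$ and $d_{\rm Kol}(F)$ are taken between $F$ and the normal law with the same mean and variance. We also set
$$d_t(F)=\big|\mathrm Ee^{it(F-\mathrm EF)}-e^{-t^2\mathrm{Var}F/2}\big|.$$

We use the following standard facts [NP1]. Polynomials are dense in $\mathbb D^{1,q}$, and the Poincaré inequality $\mathrm{sd}\,F\le\|\nabla F\|_2$ holds. Let $\mathcal L$ multiply the Hermite component of total degree $s$ by $s$. For $F,F'\in\mathbb D^{1,2}$,
$$\mathrm{Cov}(F,F')=\mathrm E\,\Gamma(F,F'),\qquad \Gamma(F,F')=\langle\nabla F,\nabla\mathcal L^{-1}(F'-\mathrm EF')\rangle.\tag{6}$$
In particular, $\mathrm{Cov}(\varphi(F),F)=\mathrm E\{\varphi'(F)\Gamma(F,F)\}$. For non-constant $F\in\mathbb D^{1,4}$ this gives
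$$d_{\rm TV}(F)\le\frac{2\,\mathrm{sd}\,\Gamma(F,F)}{\mathrm{Var}F},\qquad d_t(F)\le\frac{t^2}2\,\mathrm{sd}\,\Gamma(F,F).\tag{7}$$
The first inequality is the Malliavin–Stein bound; see [NNP, Prop. 2.1]. For the second, the characteristic function $\phi$ of $F-\mathrm EF$ satisfies $|\phi'(t)+t\,\mathrm{Var}(F)\phi(t)|\le|t|\,\mathrm{sd}\,\Gamma(F,F)$, which one integrates. For any square integrable $F$ and $\tilde F$, we also have
$$d_t(F)\le d_t(\tilde F)+2|t|\,\mathrm{sd}(F-\tilde F).\tag{8}$$

Let $\kappa(F_1,F_2,F_3)$ be the mean of the product of the three centered variables, and let $\kappa_3(F)=\kappa(F,F,F)$. Applying (6) to a product gives, on $\mathbb D^{1,4}$,
$$\kappa(F_1,F_2,F_3)=\mathrm{Cov}(F_1,\Gamma(F_2,F_3))+\mathrm{Cov}(F_2,\Gamma(F_1,F_3)).\tag{9}$$

## 3 Criteria in Prescribed Bases

### 3.1 Sums over Orthogonal Subspaces

Call $A$ an *$(m,a)$-sum* if $A=\sum_{i=1}^m\xi_i$, where $\xi_i\in\mathbb D^{1,4}$ is a function of $P_iX$, the $P_i$ are orthogonal projections with mutually orthogonal ranges, and $\|\nabla\xi_i\|_4\le a$. Zero terms are allowed.

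**Proposition 3.1** *If $A$ is an $(m,a)$-sum and $B$ is an $(m',b)$-sum with $m\le m'$, then*
$$\mathrm{sd}\,\Gamma(B,A)\le8\sqrt{m'}\,ab.\tag{10}$$

No condition is imposed on the dimensions of the subspaces or on the relative position of the two decompositions. The proof is in Appendix A.

Let $[F]_m$ be the infimum of $\sum_sa_s$ over all representations of $F$ as a finite sum of $(m,a_s)$-sums, each with its own decomposition. The Poincaré inequality, bilinearity, (9) and (10) yield
$$\mathrm{sd}\,F\le\sqrt m\,[F]_m,\quad \mathrm{sd}\,\Gamma(F,F')\le8\sqrt m\,[F]_m[F']_m,\quad |\kappa(F_1,F_2,F_3)|\le16m\prod_{i=1}^3[F_i]_m.\tag{11}$$

### 3.2 Comparison of Two Bases

**Proposition 3.2** *Let $f\in L^2$. For an orthogonal $K\times K$ matrix $U$, put $\Delta=\sum_kf(X^k)-\sum_kf((UX)^k)$. Then $\Delta$ is centered,*
$$\mathrm{Var}\,\Delta=2K\tau^2-2\sum_{k,l}\rho(U_{kl}),\tag{12}$$
*and $\sup_Ud_t(\Delta/\sqrt K)\to0$ for every $t$ as $K\to\infty$. If $\mathcal I$ is even, every partition $\mathcal P\ne\{\varnothing\}$ satisfies*
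$$\mathrm{Var}\,\Delta_{\mathcal P}\ge2(1-\theta)\tau^2K.\tag{13}$$
*If moreover $\tau>0$ and $f\in\mathbb D^{1,4}$, then for all $J$, $n$ and all such partitions,*
$$d_{\rm TV}(\Delta_{\mathcal P})\le\frac{32\,\|f'\|_4^2}{(1-\theta)\tau^2\sqrt K}.\tag{14}$$

*Proof.* Eq. (12) follows from the meaning of $\rho$. For the matrix of a nontrivial partition, (3) gives $U_{kl}^2\le\theta$. In the even case we thus have $\sum\rho(U_{kl})\le\tau^2\theta\sum U_{kl}^2=\tau^2\theta K$, which proves (13).

If $f\in\mathbb D^{1,4}$, then $[\Delta]_K\le2\|f'\|_4$. Now (7) and (11) give (14), and also $d_t(\Delta/\sqrt K)\le16t^2\|f'\|_4^2/\sqrt K$.

For $f\in L^2$, replace $f$ by a centered polynomial $\tilde f$. This changes $\Delta/\sqrt K$ by at most $2\|f-\tilde f\|_2$ in $L^2$, whatever $U$ is. We conclude by (8). □

Let $h_w$ be the impulse response of the cascade associated with a word $w$, so that $X_{vw}^k=\sum_lh_w^{\,l-2^{|w|}k}X_v^l$.

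**Corollary 3.3** *Let $f\in L^2$, fix $J$ and let $n\to\infty$. Then $(S_v/\sqrt n)_v$ converges in law to a centered Gaussian vector $(Z_v)_v$ with*
$$\mathrm{Cov}(Z_v,Z_{vw})=2^{J-|vw|}\sum_k\rho(h_w^k).\tag{15}$$
*The covariance vanishes for two nodes that are not on a common branch. Consequently, $G/\sqrt n$ converges in law to $\max_{\mathcal P}\sum_{v\in\mathcal P}Z_v-Z_\varnothing$.*

*Proof.* At finite $n$, (15) holds with $h_w$ replaced by its periodization. Since $h_w\in\ell^1$, this periodization, restricted to a centered period, tends to $h_w$ in $\ell^1$. The sums of its $r$th powers therefore converge, and they are bounded by 1 for $r\ge2$. Dominated convergence in $r$ gives the limiting covariances. The polynomial approximation above applies to every linear combination of the $S_v$, and the Cramér–Wold theorem finishes the proof. □

For a finite filter and a fixed partition, periodization affects a bounded number of coefficients. These statements therefore contain [KP1, Props. 4.2 and 4.4].

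The order in (14) cannot be improved in general. For $f=\mathrm{He}_4+\mathrm{He}_8$, Hermite orthogonality gives
$$\mathrm E\Delta^3=3\cdot8!\,\Big(\sum_l\big(\sum_kU_{kl}^4\big)^2-\sum_k\big(\sum_lU_{kl}^4\big)^2\Big).$$
For the Haar filter and $\mathcal P=\{1,00,01\}$, the expression in parentheses is $\frac K4(\frac9{16}-\frac58)$. Lemma C.2 then gives $d_{\rm Kol}(\Delta_{\mathcal P})\ge c/\sqrt K$.

## 4 Statistical Properties of the Optimized Criterion

### 4.1 Properties of the Tree Search

The search sets $M_v=S_v$ at the leaves and then computes
$$M_v=\max(S_v,M_{v0}+M_{v1})=M_{v0}+M_{v1}+T_v,\qquad T_v=(S_v-M_{v0}-M_{v1})_+.\tag{16}$$
Both $M_v$ and $T_v$ are functions of $X_v$, and their laws depend only on $n$ and the height of $v$. Let $A_\ell$ be the sum of the $M_v$ over the nodes of height $\ell$. Then $G=A_J-S$, and $A_\ell-A_{\ell-1}$ is a sum of $2^{J-\ell}$ independent variables $T_v$. We first show that high nodes contribute little.

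**Proposition 4.1** *Under (A), a node $v$ of height $\ell\ge1$ satisfies*
$$\mathrm EM_v\ge c\,2^\ell\sqrt n,\qquad \mathrm E\{T_v^s\mathbf 1_{\{T_v>0\}}\}\le Cn^{s/2}2^{\ell(s-q/2)}\quad(s=0,1,2).\tag{17}$$
*For $0\le\ell\le J$,*
$$\mathrm{sd}(A_J-A_\ell)\le C\sqrt K\,2^{-\ell(q-2)/4}.\tag{18}$$
*Under (B), there is a sequence $\varepsilon_\ell\downarrow0$, independent of $J$ and $n$, such that*
$$[A_J-A_\ell]_{2^J}\le\varepsilon_\ell\sqrt n,\qquad [G]_{2^J}\le C\sqrt n.\tag{19}$$

*Proof.* By the Marcinkiewicz–Zygmund inequality, a sum of $N$ i.i.d. centered variables has $L^q$ norm at most $C\sqrt N$ times that of one term.

Let $w$ have height 1, and put $\Delta=S_w-S_{w0}-S_{w1}$. Then $\|\Delta\|_q\le C\sqrt n$, while $\|\Delta\|_2\ge c\sqrt n$ by (13). Hölder's inequality gives $\mathrm E|\Delta|\ge c\sqrt n$. Hence $\mathrm EM_w=\mathrm E|\Delta|/2\ge c\sqrt n$. Also $\|M_w\|_q\le C\sqrt n$, and (17) follows for $\ell=1$.

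For $\ell\ge2$, let $B_v$ be the sum of the $M_w$ over the $2^{\ell-1}$ descendants of $v$ of height 1. Then
$$M_v\ge M_{v0}+M_{v1}\ge B_v,\qquad y:=\mathrm EB_v\ge c\,2^\ell\sqrt n.$$
The variable $Y=S_v-B_v+y$ satisfies $\|Y\|_q\le C\sqrt{2^\ell n}$ and $T_v\le(Y-y)_+$. Therefore $T_v^s\mathbf 1_{\{T_v>0\}}\le|Y|^qy^{s-q}$, which proves (17). It follows that $\mathrm{Var}(A_\ell-A_{\ell-1})\le CK2^{-\ell(q-2)/2}$. Summing standard deviations gives (18).

Now assume (B). Let $\Sigma_v$ be the sum of $f'(X_u^k)^2$ over all $(\ell+1)2^\ell n$ coefficients of $v$ and its descendants. By orthonormality, the cost of any partition of this subtree has squared gradient at most $\Sigma_v$. The gradient of a finite maximum agrees almost everywhere with that of one of the competing functions. Hence
$$|\nabla M_v|\le\Sigma_v^{1/2},\qquad |\nabla T_v|\le2\Sigma_v^{1/2}\mathbf 1_{\{T_v>0\}},\qquad \|\Sigma_v^{1/2}\|_q\le\sqrt{(\ell+1)2^\ell n}\,\|f'\|_q.\tag{20}$$
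Hölder's inequality and (17) with $s=0$ give
$$\|\nabla T_v\|_4\le C\sqrt{(\ell+1)n}\;2^{\ell(1-q/8)}.$$
This is summable in $\ell$, which proves the first part of (19). For the second part, $A_0$ is a $(2^J,\sqrt n\|f'\|_4)$-sum. So is $S$, once its terms are grouped in blocks of $n$. □

The search thus takes place mainly near the leaves. The next lemma, proved in Appendix B, separates those levels from the root.

**Lemma 4.2** *Let $\mathcal I$ be even, and let $A=\sum_{|v|=j}\xi_v$, where $\xi_v$ is a square integrable function of $X_v$. Then*
$$|\mathrm{Cov}(S,A)|\le C\lambda^{j/2}\sqrt K\,\mathrm{sd}\,A.\tag{21}$$
*If in addition $f$ and the $\xi_v$ belong to $\mathbb D^{1,4}$ and $\|\nabla\xi_v\|_4\le a$, then*
$$\mathrm{sd}\,\Gamma(S,A)\le o(1)\,a\sqrt K,\tag{22}$$
*where $o(1)\to0$ as $\min(j,K2^{-j})\to\infty$, uniformly in the $\xi_v$.*

### 4.2 Distribution of the Gain

**Proposition 4.3** *Assume (A). There are $K_0$ and numbers $\alpha_n,\beta_n\in[c,C]$ such that, for $K=2^Jn\ge K_0$,*
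$$c\sqrt{K2^J}\le\mathrm EG\le C\sqrt{K2^J},\qquad cK\le\mathrm{Var}\,G\le CK,\tag{23}$$
$$\big|\mathrm EG-\alpha_n\sqrt{K2^J}\big|\le C\sqrt n,\qquad \big|K^{-1}\mathrm{Var}\,G-\beta_n^2\big|\le Ce^{-cJ}.\tag{24}$$
*Along any sequence of pairs $(J,n)$ with $K\to\infty$, the variable $(G-\mathrm EG)/\mathrm{sd}\,G$ converges in law to $\mathrm N(0,1)$ if and only if $J\to\infty$.*

*Proof.* Write $T_{(\ell)}$ and $M_{(\ell)}$ for the variables at a node of height $\ell$. We have $\mathrm EG=\sum_{\ell=1}^J2^{J-\ell}\mathrm ET_{(\ell)}$ and $\sqrt{K2^J}=2^J\sqrt n$. The assertions on the mean follow from (17), with
$$\alpha_n=n^{-1/2}\sum_{\ell\ge1}2^{-\ell}\,\mathrm ET_{(\ell)}.\tag{25}$$

The ratio $\mathrm{sd}(A_\ell)/\sqrt K=\mathrm{sd}(M_{(\ell)})/\sqrt{2^\ell n}$ does not depend on $J$. By (18), it is bounded and converges geometrically as $\ell\to\infty$, uniformly in $n$. Taking $\ell=\lfloor J/2\rfloor$ in (18) and $A=A_\ell$ in (21) gives $|\mathrm{Cov}(S,A_J)|\le CKe^{-cJ}$. This proves (24), with
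$$\beta_n^2=\tau^2+\lim_{\ell\to\infty}\frac{\mathrm{Var}\,M_{(\ell)}}{2^\ell n}.\tag{26}$$
It also proves the upper variance bound in (23), and the lower one for all sufficiently large $J$.

For each of the finitely many remaining $J$, use Corollary 3.3. The variables $G/\sqrt n$ are bounded in $L^q$, so their variances converge. Their limit in law dominates $Z_0+Z_1-Z_\varnothing$, which is a nondegenerate Gaussian variable by (13). The limit is therefore not constant, and (23) follows for $K\ge K_0$.

If $J$ stays bounded along a subsequence, then $G\ge0$ and (23) bound the standardized gain from below by a constant. A normal limit is then impossible.

Suppose instead that $J\to\infty$. Fix $\ell$ and a centered polynomial $\tilde f$, and mark with a tilde the quantities computed from $\tilde f$. The difference $|M_v-\tilde M_v|$ is at most the sum of the $|S_u-\tilde S_u|$ over the subtree of $v$. Independence of the subtrees and (18) give, for $\tilde F=\tilde A_\ell-\tilde S$,
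$$K^{-1/2}\,\mathrm{sd}(G-\tilde F)\le C2^{-\ell(q-2)/4}+C_\ell\|f-\tilde f\|_2.$$
The right side is made arbitrarily small by choosing first $\ell$ and then $\tilde f$. By (20) applied to $\tilde f$, we have $[\tilde F]_{2^J}\le C_{\ell,\tilde f}\sqrt n$. Thus (7) and (11) give $d_t(\tilde F/\sqrt K)=O(2^{-J/2})$. By (8), $d_t(G/\sqrt K)\to0$ for every $t$. Together with (23), this proves asymptotic normality. □

We now come to the main result.

**Proposition 4.4** *Assume (B). There are $K_0$ and $n_0$ such that, for all $J,n\ge1$,*
$$d_{\rm TV}(G)\le C\,2^{-J/2}\qquad\text{if }K=2^Jn\ge K_0,\tag{27}$$
$$d_{\rm Kol}(G)\ge c\,2^{-J/2}\qquad\text{if }n\ge n_0.\tag{28}$$

*Proof.* By (11) and (19),
$$\mathrm{sd}\,\Gamma(G,G)\le C2^{J/2}n=CK2^{-J/2}.\tag{29}$$
With (7) and (23), this proves (27).

For (28), it suffices to show that
$$\kappa_3(G)\ge cK\sqrt n\qquad(n\ge n_0,\ J\ge1).\tag{30}$$
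Indeed, take $n_0\ge K_0$. By (23), (29) and (30), the standardized gain then satisfies the hypotheses of Lemma C.2 with $\varepsilon=2^{-J/2}$.

*Trees of fixed height.* Fix $\ell\ge1$ and let $n\to\infty$. By Corollary 3.3, $M_{(\ell)}/\sqrt n$ converges in law to a maximum of finitely many linear forms in a standard Gaussian vector of dimension $2^{\ell+1}$. The first three moments converge, by boundedness in $L^q$. The mean of the limit is at least $c2^\ell$, by (17). Lemma C.1 therefore gives
$$\lim_{n\to\infty}n^{-3/2}\kappa_3(M_{(\ell)})\ge\frac{(c2^\ell)^3}{4\cdot4^{\ell+1}}=c_12^\ell,\tag{31}$$
with $c_1>0$ independent of $\ell$. The same argument applies to $G$ for fixed $J$. Hence (30) holds for any finite set of depths, and it remains to prove it when $J$ and $n$ are both large.

*Removal of the high nodes.* By (19), both $[G]_{2^J}$ and $[A_\ell-S]_{2^J}$ are at most $C\sqrt n$, uniformly in $\ell$. Trilinearity and (11) give
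$$|\kappa_3(G)-\kappa_3(A_\ell-S)|\le C\varepsilon_\ell K\sqrt n.$$
Fix $\ell\ge1$ with $C\varepsilon_\ell\le c_1/4$, and put $A=A_\ell$. By independence and (31), for all large $n$ and all $J\ge\ell$,
$$\kappa_3(A)=2^{J-\ell}\kappa_3(M_{(\ell)})\ge\tfrac34c_1K\sqrt n.$$

*Removal of the root.* We have
$$\kappa_3(A-S)-\kappa_3(A)=-3\kappa(S,A,A)+3\kappa(S,S,A)-\kappa_3(S),$$
where $\kappa_3(S)=O(K)$. By (9),
$$\kappa(S,S,A)=2\,\mathrm{Cov}(S,\Gamma(S,A)),$$
$$\kappa(S,A,A)=\mathrm{Cov}(A,\Gamma(S,A))+\mathrm{Cov}(S,\Gamma(A,A)).$$
Both $S$ and $A$ have standard deviation $O(\sqrt K)$. By (20), Lemma 4.2 applies with $j=J-\ell$ and $a=C_\ell\sqrt n$. The two covariances containing $\Gamma(S,A)$ are therefore $o(K\sqrt n)$ as $\min(J,n)\to\infty$.

Finally, $\Gamma(A,A)=\sum_{|v|=j}\Gamma(M_v,M_v)$ is a sum of functions of the $X_v$. Its standard deviation is $O(\sqrt{Kn})$ by (10). Hence (21) shows that the last covariance is also $o(K\sqrt n)$.

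Thus $\kappa_3(G)\ge c_1K\sqrt n/4$ when $J$ and $n$ are both large. This proves (30). □

These results bear directly on testing. The normal threshold for a prescribed partition is of order $\sqrt K$. By (23) and Chebyshev's inequality, the gain of the selected partition exceeds any such threshold with probability tending to one as $J\to\infty$, although there is no signal. Under (A), the test that rejects the noise hypothesis when
$$G>\alpha_n\sqrt{K2^J}+z\,\beta_n\sqrt K$$
has instead the limiting level $\mathrm P\{\mathrm N(0,1)>z\}$ as $J\to\infty$. Formulas (25) and (26) converge geometrically in the height, uniformly in $n$.

## 5 Conclusion

The limit theorem of [KP1] holds uniformly over all partitions and for summable filters. Its total variation error is $O(K^{-1/2})$ for even, non-quadratic criteria in $\mathbb D^{1,4}$. Optimizing the partition creates a bias of order $\sqrt{K2^J}$ under (A), and changes the error to $O(2^{-J/2})$ under (B). The latter order is exact for $n\ge n_0$. For smaller terminal nodes we have proved only the upper bound, which is then $O(K^{-1/2})$. Criteria that vary with $K$, such as the denoising criterion with $\chi=\sqrt{2\log K}$, are outside the scope of Section 4.

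## Appendices

## A Covariance Bound for Two Decompositions

We prove Proposition 3.1. Let $A=\sum_{i\le m}\xi_i$ and $B=\sum_{k\le m'}\eta_k$, with projections $P_i$ and $Q_k$. Put
$$u_i=\nabla\mathcal L^{-1}(\xi_i-\mathrm E\xi_i),\quad H_i=\nabla u_i,\quad u=\sum_iu_i,\quad H=\sum_iH_i,\quad V_k=\nabla\eta_k.$$
Then $u_i$ and the symmetric matrix $H_i=P_iH_iP_i$ are functions of $P_iX$, with $u_i=P_iu_i$. Likewise, $V_k=Q_kV_k$ is a function of $Q_kX$.

We first check that
$$\|u_i\|_4\le a,\qquad\|H_i\|_4\le a,\qquad\|\nabla H_i\|_2\le a.\tag{32}$$
Mehler's formula reads $u_i(x)=\int_0^1\mathrm E\,\nabla\xi_i(tx+\sqrt{1-t^2}X)\,dt$, and gives the first bound. By Gaussian integration by parts and Bessel's inequality, the Jacobian of the integrand has norm at most
$$\frac t{\sqrt{1-t^2}}\Big(\mathrm E|\nabla\xi_i(tx+\sqrt{1-t^2}X)|^2\Big)^{1/2}.$$
Since $\int_0^1t(1-t^2)^{-1/2}dt=1$, the second bound follows. The third follows from the Hermite expansion, because $s(s-1)(s-2)/s^2\le s$ for integers $s\ge1$.

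Mehler's formula also gives $\|\Gamma(B,A)\|_2\le\|\nabla B\|_4\|\nabla A\|_4$. By density, we may therefore assume that all the $\xi_i$ and $\eta_k$ are polynomials.

Let $\mathrm E_k$ denote integration over $Q_kX$, and let $D_k=I-\mathrm E_k$. These are commuting orthogonal projections in $L^2$. The conditional Poincaré inequality gives $\|D_kF\|_2\le\|Q_k\nabla F\|_2$. With $\Phi_k=\langle V_k,u\rangle$, write
$$\Gamma(B,A)=\sum_kD_k\Phi_k+Y,\qquad Y=\sum_k\mathrm E_k\Phi_k.\tag{33}$$
Set $\Lambda=\sqrt{mm'}\,a^2b^2$.

*Step 1: $\sum_k\|HV_k\|_2^2\le\Lambda$.* At each point let $w_{ik}=|H_iV_k|^2/(|H_i|^2|V_k|^2)$, with $0/0=0$. The $V_k$ are orthogonal, so $\sum_kw_{ik}\le1$. Also $|H_iV_k|\le|H_i||P_iV_k|$, so $\sum_iw_{ik}\le1$. By the Cauchy–Schwarz inequality,
$$\sum_k|HV_k|^2=\sum_{i,k}w_{ik}|H_i|^2|V_k|^2\le\Big(\sum_i|H_i|^4\Big)^{1/2}\Big(\sum_k|V_k|^4\Big)^{1/2}.$$
Take expectations and use (32).

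*Step 2: $\sum_k\|\Phi_k\|_2^2\le12\Lambda$.* Let $\tilde u_i=u_i-\mathrm Eu_i$ and $\tilde u=\sum_i\tilde u_i$. The $\tilde u_i$ are independent, so expanding the fourth power gives
$$\mathrm E|Q_k\tilde u|^4\le3\big(\mathrm E|Q_k\tilde u|^2\big)^2+\sum_i\mathrm E|Q_k\tilde u_i|^4.$$
Take square roots, sum over $k$ and use $\|\tilde u_i\|_4\le2a$. This gives
$$\sum_k\|Q_k\tilde u\|_4^2\le\sqrt3\,\mathrm E|\tilde u|^2+4\sqrt{mm'}\,a^2.$$
Since $|\mathrm Eu|^2+\mathrm E|\tilde u|^2\le ma^2$, we obtain $\sum_k\|Q_ku\|_4^2\le(2\sqrt3+8)\sqrt{mm'}\,a^2$. The claim follows from $\|\Phi_k\|_2\le b\|Q_ku\|_4$.

*Step 3: the first term of (33).* We have
$$\mathrm E\{D_k\Phi_k\,D_l\Phi_l\}=\mathrm E\{D_lD_k\Phi_k\;D_kD_l\Phi_l\}.$$
For $l\ne k$, we also have $Q_l\nabla\Phi_k=Q_lHV_k$. Hence
$$\Big\|\sum_kD_k\Phi_k\Big\|_2^2\le\sum_{k,l}\|D_lD_k\Phi_k\|_2^2\le\sum_k\big(\|\Phi_k\|_2^2+\|HV_k\|_2^2\big)\le13\Lambda.\tag{34}$$

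*Step 4: the second term of (33).* Differentiation gives $\nabla\mathrm E_k\Phi_k=(I-Q_k)\mathrm E_k\{HV_k\}$. With $\bar V_k=\mathrm EV_k$ and $\bar V=\sum_k\bar V_k$, it follows that
$$\nabla Y=H\bar V+\sum_iR_i-\sum_kQ_k\mathrm E_k\{HV_k\},\qquad R_i=\sum_k\big(\mathrm E_k\{H_iV_k\}-H_i\bar V_k\big).\tag{35}$$
The last sum in $\nabla Y$ has squared $L^2$ norm at most $\Lambda$, by Step 1. For the first term,
$$\|H\bar V\|_2^2\le a^2\sum_i|P_i\bar V|^2\le m'a^2b^2.$$
Since $\mathrm E_k\{(\mathrm E_kH_i)V_k\}=(\mathrm E_kH_i)\bar V_k$, we can rewrite
$$R_i=\sum_k\big(\mathrm E_k\{(D_kH_i)P_iV_k\}-(D_kH_i)P_i\bar V_k\big).$$
The quantity $\mathrm E_k|P_iV_k|^2$ is deterministic, and $\sum_k\|D_kH_i\|_2^2\le a^2$ by (32). Two uses of the Cauchy–Schwarz inequality give
$$\|R_i\|_2\le2\sum_k\|D_kH_i\|_2\|P_iV_k\|_2\le2a\Big(\sum_k\|P_iV_k\|_2^2\Big)^{1/2}.$$
The $R_i$ take values in orthogonal subspaces, so $\|\sum_iR_i\|_2^2\le4m'a^2b^2$.

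The Poincaré inequality now gives $\mathrm{sd}\,Y\le4\sqrt{m'}\,ab$. Together with (34) and $4+\sqrt{13}<8$, this proves (10). □

## B Separation of the Root from Deep Levels

**Proof of Lemma 2.1.** Put $\mu_0(\omega)=2^{-1/2}\sum_kh_ke^{ik\omega}$, and define $\mu_1$ likewise from $g$. These functions are continuous. By (1), $|\mu_1(\omega)|=|\mu_0(\omega+\pi)|$, $|\mu_0|^2+|\mu_1|^2=1$, $\mu_0(0)=1$ and $\mu_0(\pi)=0$.

In particular, the even taps and the odd taps of $h$ each sum to $2^{-1/2}$. Let $\gamma_K$ be the energy of the even taps of the $K$-periodized filter. Then $0<\gamma_K<1$ for every even $K$, and $\gamma_K\to\sum_kh_{2k}^2\in(0,1)$. Each diagonal entry of $\Pi_0$ or $\Pi_1$ equals $\gamma_K$ or $1-\gamma_K$. Every $\Pi_v$ with $v\ne\varnothing$ is dominated by one of these projections, and the largest entry of a projection lies on its diagonal. This proves the first assertion.

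For the second, use the Fourier basis of $\mathbb C^K$, indexed by $\omega\in(2\pi/K)\mathbb Z$ modulo $2\pi$. Let $v=v_0\cdots v_{j-1}$. By (2), the $(\omega,\omega')$ entry of $\Pi_v$ vanishes unless $2^j\omega=2^j\omega'$. In that case its modulus is $\prod_{i<j}|\mu_{v_i}(2^i\omega)\mu_{v_i}(2^i\omega')|$. The number $\delta_v$ is at most $1/K$ times the sum of these moduli. Hence
$$2^{-j}\sum_{|v|=j}\delta_v\le\frac1{K2^j}\sum_{2^j\omega=2^j\omega'}\ \prod_{i<j}\Psi(2^i\omega,2^i\omega'),\tag{36}$$
where $\Psi(\omega,\omega')=|\mu_0(\omega)\mu_0(\omega')|+|\mu_1(\omega)\mu_1(\omega')|$.

We have $0\le\Psi\le1$ and $\Psi(0,\pi)=0$. Choose an integer $p\ge1$ such that $\Psi\le1/2$ whenever each coordinate is within $2\pi2^{-p}$ of the corresponding coordinate of $(0,\pi)$.

The right side of (36) is an expectation over a uniformly chosen admissible pair. Let $i+p\le j$. Given $2^{i+p}(\omega,\omega')$, the pair $2^i(\omega,\omega')$ is uniform on a translate of the grid of mesh $2\pi2^{-p}$, which has $4^p$ points. The conditional mean of the $i$th factor is thus at most $1-4^{-p}/2$. Condition successively at the indices $i=j-p,j-2p,\dots$, and bound the other factors by 1. This bounds (36) by $(1-4^{-p}/2)^{\lfloor j/p\rfloor}$. □

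**Proof of Lemma 4.2.** Put $d=K2^{-j}$. Two copies of $X$ that are conditionally independent given $X_v$ have cross-covariance $\Pi_v$. Therefore
$$\|\mathrm E\{S\mid X_v\}\|_2^2=\sum_{k,l}\rho(\Pi_v(k,l))\le\tau^2\delta_v\sum_{k,l}\Pi_v(k,l)^2=\tau^2\delta_vd.$$
Since $\mathrm{Cov}(S,A)=\sum_v\mathrm{Cov}(\mathrm E\{S\mid X_v\},\xi_v)$, the Cauchy–Schwarz inequality and (3) prove (21).

For (22), approximate $f$ in $\mathbb D^{1,4}$ by polynomials. Their Hermite coefficients of degree at most 3 tend to zero and can be discarded. By (10), replacing $f$ by such a polynomial $\tilde f$ changes $\mathrm{sd}\,\Gamma(S,A)$ by at most $8a\sqrt K\|f'-\tilde f'\|_4$. By linearity, it thus suffices to treat $f=\mathrm{He}_r$ for a fixed $r\ge4$. As before, we may take the $\xi_v$ to be polynomials.

Apply Appendix A with $B=S$, $m=2^j$, $m'=K$, $P_v=\Pi_v$, and $Q_k$ the projection onto the coordinate vector $e_k$. Then $\bar V_k=0$ and $\Lambda=C_ra^2K/\sqrt d$. We replace the Poincaré inequality for $Y$ by the identity $\mathrm{sd}\,Y=\|(I+\mathcal L)^{-1/2}\nabla Y\|_2$, which follows from the Hermite expansion. Eqs. (33)–(35) give
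$$\mathrm{sd}\,\Gamma(S,A)\le C_ra\sqrt K\,d^{-1/4}+\Big(\sum_v\|(I+\mathcal L)^{-1/2}R_v\|_2^2\Big)^{1/2},\tag{37}$$
where
$$R_v=r\sum_k\mathrm E_k\{H_v\,\mathrm{He}_{r-1}(X^k)\}\,\Pi_ve_k.$$

Let $H_{v,s}$ be the Hermite component of $H_v$ of degree $s$. It contributes only to degree $s-r+1$ in $R_v$, and contributes nothing if $s<r-1$. Two integrations by parts give
$$\mathrm E_k\{H_{v,s}\mathrm{He}_{r-1}(X^k)\}=\mathrm E_k\{\partial_k^2H_{v,s}\,\mathrm{He}_{r-3}(X^k)\}.$$
For a scalar function $F$ of $\Pi_vX$, we have $\partial_k^2F=\langle\nabla^2F\,e_k,\Pi_ve_k\rangle$, and so $\sum_k(\partial_k^2F)^2\le\delta_v|\nabla^2F|^2$. Also $\sum_k|\Pi_ve_k|^2=d$. By the Cauchy–Schwarz inequality, the contribution of $H_{v,s}$ to $R_v$ has squared norm at most
$$C_r\,d\sum_k\|\partial_k^2H_{v,s}\|_2^2\le C_r\,d\,\delta_v\,s(s-1)\|H_{v,s}\|_2^2.$$
Using (32), we obtain
$$\|(I+\mathcal L)^{-1/2}R_v\|_2^2\le C_rd\,\delta_v\sum_{s\ge r-1}\frac{s(s-1)}{s-r+2}\|H_{v,s}\|_2^2\le C_r'd\,\delta_v\|\nabla H_v\|_2^2\le C_r'd\,\delta_va^2.$$
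By (3), the right side of (37) is at most $C_r''a\sqrt K(d^{-1/4}+\lambda^{j/2})$. This proves (22). □

## C Skewness and Distance to the Normal Law

A convex Lipschitz function of a Gaussian vector has a nonnegative third cumulant. This follows from the convexity theorem of [Che]; see also [Pa1]. We need a quantitative version. Identity (38) below corresponds to the second order term of the stochastic control representation used in [Che], and we derive it directly.

**Lemma C.1** *Let $F$ be a maximum of finitely many linear forms in a standard Gaussian vector of dimension $N$. Then $\kappa_3(F)\ge(\mathrm EF)^3/(4N^2)$.*

*Proof.* First let $F$ be smooth and convex, with bounded derivatives of every positive order. Evaluate it at $B_1$, where $B$ is a Brownian motion in $\mathbb R^N$. Put
$$H=\nabla^2F(B_1),\quad\bar H=\mathrm EH,\quad u_t=\mathrm E\{\nabla F(B_1)\mid B_t\},\quad H_t=\mathrm E\{H\mid B_t\},\quad w=\int_0^1u_t\,dt.$$
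The martingale $Y_t=\int_0^t\langle u_s,dB_s\rangle$ ends at $F-\mathrm EF$. Itô's formula gives $\kappa_3(F)=3\int_0^1\mathrm E\{Y_t|u_t|^2\}\,dt$. As a function of $B_t$, the variable $|u_t|^2$ has gradient $2H_tu_t$. Its martingale representation and the Markov property give
$$\mathrm E\{Y_t|u_t|^2\}=2\int_0^t\mathrm E\langle u_s,H_tu_t\rangle\,ds=2\int_0^t\mathrm E\langle u_s,Hu_t\rangle\,ds.$$
Hence
$$\kappa_3(F)=3\,\mathrm E\langle w,Hw\rangle.\tag{38}$$

The Gaussian vector $\zeta=\int_0^1(B_t-tB_1)\,dt$ is independent of $B_1$. It has covariance $I/12$ and cross-covariance $\frac12t(1-t)I$ with $B_t$. Put $w_0=\bar H\zeta$. Then $\mathrm E\langle w_0,Hw_0\rangle=\frac1{12}\mathrm{tr}\,\bar H^3$. Gaussian integration by parts in $\zeta$ gives
$$\mathrm E\langle w_0,Hw\rangle=\int_0^1\frac{t(1-t)}2\,\mathrm{tr}\big(\bar H\,\mathrm EH_t^2\big)\,dt\ge\frac1{12}\mathrm{tr}\,\bar H^3,$$
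because $\bar H$ and $\mathrm EH_t^2-\bar H^2$ are positive semidefinite. Convexity gives $\langle w,Hw\rangle\ge2\langle w_0,Hw\rangle-\langle w_0,Hw_0\rangle$. Consequently,
$$\kappa_3(F)\ge\frac14\mathrm{tr}\,\bar H^3\ge\frac{(\mathrm{tr}\,\bar H)^3}{4N^2},\qquad \mathrm{tr}\,\bar H=\mathrm E\{(|B_1|^2-N)F\}.$$

A maximum of linear forms is the uniform limit of its Gaussian mollifications. The inequality therefore extends to it, with the last expression in place of $\mathrm{tr}\,\bar H$. Integration by parts and homogeneity show that this expression equals $\mathrm E\langle B_1,\nabla F\rangle=\mathrm EF$. □

Within a fixed Wiener chaos, cumulants are known to determine the exact rate of normal approximation [NP2]. The following elementary statement suffices for our functionals.

**Lemma C.2** *Let $W\in\mathbb D^{1,6}$ have mean 0 and variance 1. Suppose that $0<\varepsilon\le1$, $\mathrm{sd}\,\Gamma(W,W)\le C_0\varepsilon$ and $|\mathrm EW^3|\ge c_0\varepsilon$, where $c_0>0$. Then $d_{\rm Kol}(W)\ge c\,\varepsilon$, where $c>0$ depends only on $c_0$ and $C_0$.*

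*Proof.* Write $\Gamma=\Gamma(W,W)$. By (6), $\mathrm EW^4=3\mathrm E\{W^2\Gamma\}$, so $\|W\|_4^2\le3(1+C_0)$.

Using a smooth cutoff at scale $R$, write $x^2=\varphi_1(x)+\varphi_2(x)$. Here $\varphi_1$ is smooth and compactly supported, and $|\varphi_2'(x)|\le Cx^2/R$ with an absolute constant $C$. Since $\mathrm EW=0$, (6) gives
$$\mathrm EW^3=\mathrm E\{W\varphi_1(W)-\varphi_1'(W)\}+\mathrm E\{\varphi_2'(W)(\Gamma-1)\}.$$
The second term is at most $3C(1+C_0)C_0\varepsilon/R$ in modulus. Choose $R$ so that this is at most $c_0\varepsilon/2$.

The function $\psi(x)=x\varphi_1(x)-\varphi_1'(x)$ is compactly supported and has standard Gaussian mean zero. The first term is therefore at most $d_{\rm Kol}(W)\int|\psi'(x)|\,dx$ in modulus. This proves the lemma. □
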